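\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\val}{\operatorname{val}}
\title{A Square-Root Barrier for Certifying Min-Plus Products\\
by Entries of Thin Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Recent subcubic algorithms for all-pairs shortest paths compute the min-plus
product from $n^{3+o(1)}/\sqrt D$ prescribed entries of ordinary integer
products of inner dimension $D$. We prove that $n^{3-o(1)}/\sqrt D$ entries are
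necessary for every reduction that encodes each row and each column separately,
by maps from a fixed family of size $2^{n^{o(1)}}$, reads $n^{o(1)}$ bits per
entry, and certifies each output by the entries read at its position. If the
encodings may also use ranks in Fredman's sorted lists, as in the real-weight
algorithm of Essayag and Zabokritskiy, the corresponding bound holds at the worst
output of a block of at most $\sqrt n/2$ intermediate vertices. We also show that
their quadratic inner dimension for comparison counts is optimal: counting over
$s\le n^{1/4-\Omega(1)}$ candidates from $n^{o(1)}$ products, with
$n^{o(1)}$-bit entries and a fixed decoding rule, requires
$D\ge s^2n^{-o(1)}$, even if the operands depend on the whole input.
\end{abstract}

\section{Introduction}

The min-plus product of an $n\times d$ matrix $A$ and a $d\times n$ matrix $B$
has the entries $(A\star B)_{ij}\coloneqq\min_k(A_{ik}+B_{kj})$. We call the
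positions $(i,j)$ \emph{outputs} and the indices $k$ \emph{candidates}. For
$d=n$, computing this product is equivalent to the all-pairs shortest paths
problem (APSP).

Alman and Vassilevska Williams~\cite{AV} found the first truly subcubic APSP
algorithm. Building on the reductions of~\cite{VX,CVX}, they express the problem
through selected entries of ordinary $n\times D$ by $D\times n$ integer products,
and they compute those entries faster than the products could be written down.
Majdoddin~\cite{Maj} improved both steps for integer weights. For real weights,
Chan, Itakura, Ma and Yu~\cite{CIMY} obtained deterministic time
$O(n^{2.9997})$, and Essayag and Zabokritskiy~\cite{EZ} obtained
$O(n^{2.9929729})$.

In~\cite{EZ}, a chunk of $s$ candidates occupies $s^2n^{o(1)}$ inner indices,
because each candidate is hashed to about $s$ residues. One requested entry thus
accounts for about $\sqrt D$ candidates, and the whole product needs
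$n^{3+o(1)}/\sqrt D$ requests. This square root enters the exponent directly: it
is the reason why a request must cost less than
$\sqrt D$~\cite[Sections~8 and~9.1]{EZ}. An inner product of length $D$ has room
for $D$ candidates, and one might hope for an encoding that uses this room. We
show that no such encoding exists in the following model.

Put $X_d\coloneqq\{0,\ldots,d\}^d$, and write
$x\star y\coloneqq\min_k(x_k+y_k)$ for a row $x\in X_d$ and a column $y\in X_d$.
A \emph{job} of dimension $D\ge1$ is a pair of arbitrary maps
$f,g:X_d\to\Z^D$. Applying $f$ to the rows of $A$ and $g$ to the columns of $B$
gives the operands of an ordinary product. A \emph{$b$-bit library} is a family
of at most $2^b$ jobs, and the \emph{value} of one of its jobs at $(x,y)$ is
$\langle f(x),g(y)\rangle\bmod2^b$. The modulus loses nothing when the entries
of the product have magnitude below $2^{b-1}$. A set of jobs is a
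\emph{certificate} for $(x,y)$ if every pair $(x',y')$ at which these jobs take
the same values has $x'\star y'=x\star y$. Its \emph{size} is the number of its
jobs, and its \emph{total dimension} is the sum of their dimensions.

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon<1$, let $d$ be sufficiently large, and let $b,Q,R$ be
positive integers with
\[
 b^2QR\le d^{2-\varepsilon}.
\]
For every $n$ there is a distribution on $n\times d$ and $d\times n$ matrices
with entries in $\{0,\ldots,d\}$ such that, for every $b$-bit library and every
output, with probability at least $1/2$ the row and column of that output have
no certificate of size at most $Q$ and total dimension at most $R$.
\end{theorem}

The tradeoff is tight up to the factor $d^\varepsilon$. For every $1\le s\le d$,
the encoding used in~\cite{EZ} gives an $O(\log d)$-bit library with
certificates of size $O(d/s)$ and total dimension $O(ds\log^3d)$; see
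Appendix~\ref{app:upper}.

A \emph{certifying reduction} fixes a $b$-bit library, possibly at random, before
it sees the input. It may then study $A$ and $B$ for any length of time, choose
any jobs of the library and request any of their entries. The jobs requested at
each output must form a certificate for that output. Direct reads of input
weights that a certificate needs count as requests to jobs of dimension one.
This abstracts the reductions in which a product is named by a chunk, a pivot and
a modulus, so that $b=O(\log n)$. Choosing good pivots and moduli is free.

\begin{corollary}\label{cor:volume}
Consider a certifying reduction with $b=n^{o(1)}$ for $n\times n$ matrices with
entries in $\{0,\ldots,n\}$. The following bounds hold in expectation on its
worst input.
\begin{enumerate}
\item[(a)] If its jobs have dimension at most $D$, it requests at least
$n^{3-o(1)}/\sqrt D$ entries. For $D\le\sqrt n$ this is at least
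$n^{11/4-o(1)}$.
\item[(b)] If its jobs have arbitrary dimensions, and it pays one unit per
request and $2nD$ units for the operands of each job of dimension $D$ that it
uses, it pays at least $n^{5/2-o(1)}$.
\end{enumerate}
\end{corollary}

An algorithm for real weights cannot hash the weights themselves. Following
Fredman~\cite{Fredman}, the algorithm of~\cite{EZ} sorts differences of weights
and hashes their ranks, so its encoding of one row depends on the other rows and
on the columns. Two further results address this dependence.
Theorem~\ref{thm:ranks} allows arbitrary functions of these ranks and, for
$n\ge4d^2$, gives the tradeoff of Theorem~\ref{thm:main} at one output of some
input. Theorem~\ref{thm:counts} concerns the comparison counts
of~\cite[Algorithm~5]{EZ} and allows operands that depend on the input in any
way. If $n$ is at least quadratic in the number of bits describing a row and its
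encodings, and the decoding rule comes from a fixed family of size
$2^{\sqrt n}$, then a count over $s$ candidates needs $\Omega(s/(b\sqrt D))$
adaptive requests, even with errors at a constant fraction of the outputs.

These are bounds on a class of reductions, not on the time complexity of APSP.
Our hard inputs for Theorem~\ref{thm:main} are easy for an algorithm that may
combine information from different outputs. The bound on the word length is also
essential: with long integers, one job of dimension $d$ certifies every pair
(Appendix~\ref{app:upper}).

Earlier unconditional lower bounds concern other models. The cubic bounds of
Kerr~\cite{Kerr} for min-plus circuits and of Karger, Koller and
Phillips~\cite{KKP} for path comparisons exclude ordinary products. Sheffield,
Vassilevska Williams and Xi~\cite{SVX} limit reductions that work for every
triangle relation, whereas our jobs may use all the arithmetic of the weights.
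Chattopadhyay, Lovett and Vinyals~\cite{CLV} study communication with oracles for
integer inner products of fixed dimension. In our model, the best bound we know
to follow directly from earlier work comes from the nondeterministic
communication complexity of set disjointness~\cite{KN}. It is $bR=\Omega(d)$,
which gives $n^{3-o(1)}/D$ in part~(a) and nothing superquadratic in part~(b).

Technically, the closest work is the rigidity bound of Alman~\cite{Alman} and its
extension by Zhou and Li~\cite{ZL}. We take from them the idea of adding the
encodings of many columns, so that the sum still lies in a small group, and then
taking a high moment. Lemma~\ref{lem:parity}, which we use for the counts, is an
instance of that method. Their columns are sampled independently of the row. Our
hard columns for the minimum depend on the row, and a certificate may spend some
of its requests on locating the thresholds at which row and column nearly meet.
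We deal with the first difficulty by exposing the row from its smallest entries
upward, in the spirit of augmented indexing~\cite{MNSW}. We deal with the second
by finding long, mostly increasing sequences of thresholds inside every dense
set.

Section~\ref{sec:framework} defines the hard distribution and extracts one
bilinear phase from a popular certificate. Section~\ref{sec:records} finds the
threshold sequences, Section~\ref{sec:dimension} bounds the dimension of a phase
along them, and Section~\ref{sec:parameters} proves Theorem~\ref{thm:main} and
its corollary. Sections~\ref{sec:ranks} and~\ref{sec:counts} treat ranks and
comparison counts.

\section{The lower-bound argument}\label{sec:framework}

A certificate must show that no candidate has a score below the claimed minimum.
We construct rows and columns in which many candidates are one sign change away
from refuting that claim. The positions of these candidates are known to the row
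only once a threshold is given, and the threshold is held by the column.

\subsection{Layouts, levels and contacts}\label{sec:distribution}

Fix positive integers $q,m,w$, put $M\coloneqq mw$, and suppose $2qM\le d$.
Divide $2qM$ of the candidates into $M$ \emph{bins} of size $2q$, and divide the
bins into $m$ \emph{groups} of $w$ bins. Every remaining candidate has weight
$2q$ in all rows and columns and plays no further role.

A \emph{layout} is a row $x$ that assigns the weights $1,\ldots,2q$ bijectively
to the candidates of each bin. A \emph{level vector} is an element
$\tau\in[q]^m$, with one coordinate for each group. For a bin $c$ or a candidate
$k$, we write $\tau_c$ or $\tau_k$ for the coordinate of its group. The
\emph{contact} of bin $c$ is its unique candidate $k_c$ with $x_{k_c}=\tau_c$.

A sign vector $z\in\{-1,1\}^{2qM}$ determines a column $y=y(x,\tau,z)$ and a sign
$\sigma(x,\tau,z)$ by
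\begin{equation}\label{eq:column}
 y_k\coloneqq
 \begin{cases}
  2q-\tau_k&\text{if }z_k=-1\text{ and }x_k\ge\tau_k,\\
  2q&\text{otherwise,}
 \end{cases}
 \qquad
 \sigma(x,\tau,z)\coloneqq\prod_c z_{k_c}.
\end{equation}
The column depends on $x$ only through the set $\{k:x_k<\tau_k\}$. Every score
$x_k+y_k$ is at least $2q$, with equality exactly at the contacts of sign $-1$.
Call $z$ \emph{clear} for $(x,\tau)$ if all $M$ contacts have sign $1$. Then
\begin{equation}\label{eq:clear}
 x\star y(x,\tau,z)>2q\quad\Longleftrightarrow\quad z\text{ is clear.}
\end{equation}
Let $\mu$ be the distribution of $(x,y(x,\tau,z))$ when $x$ and $\tau$ are
independent and uniform and $z$ is uniform among the clear vectors. In all
expectations $\E_z$ below, $z$ is uniform among \emph{all} sign vectors.

\subsection{Safe classes and bilinear phases}\label{sec:phases}

A \emph{$(Q,R)$-class} is a set of pairs in $X_d\times X_d$ obtained by
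prescribing the values, modulo $2^b$, of at most $Q$ jobs of total dimension at
most $R$. It is \emph{safe} if all its pairs satisfy $x\star y>2q$. A certificate
for a pair in the support of $\mu$ defines a safe class containing that pair.

Put $\psi(v)\coloneqq\exp(2\pi\mathrm iv/2^b)$ and
$G\coloneqq(\Z/2^b\Z)^R$. A \emph{phase of dimension $R$} is a function
$\chi(x,y)=\psi(\langle f(x),g(y)\rangle)$, where $f$ and $g$ take values in $G$.
If a class $\Lambda$ prescribes the values $v_\ell$ for the jobs
$(f_\ell,g_\ell)$, then
\begin{equation}\label{eq:fourier}
 \mathbf1_\Lambda(x,y)=\E_u\,\psi\Bigl(-\sum_\ell u_\ell v_\ell\Bigr)\,
 \psi\Bigl(\sum_\ell\langle u_\ell f_\ell(x),g_\ell(y)\rangle\Bigr),
\end{equation}
where the $u_\ell$ are independent and uniform modulo $2^b$. Hence the indicator
of a $(Q,R)$-class is an average of at most $2^{bQ}$ phases of dimension $R$,
each multiplied by a constant of modulus one. For a phase $\chi$, define its
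correlation with the contact signs by
\[
 \Gamma(x,\tau)\coloneqq\E_z\,\chi\bigl(x,y(x,\tau,z)\bigr)\,\sigma(x,\tau,z).
\]

\begin{lemma}[A phase from a safe class]\label{lem:phase}
Put $K\coloneqq3bQ$ and suppose $M\ge K+1$. If a safe $(Q,R)$-class $\Lambda$ has
$\mu(\Lambda)\ge2^{-K}$, there is a phase of dimension $R$ with the following
property. For at least a $2^{-2K}$ fraction of the layouts $x$, the set
\[
 \calA_x\coloneqq\{\tau\in[q]^m:|\Gamma(x,\tau)|\ge4^{-M}\}
\]
has density at least $2^{-2K}$.
\end{lemma}

\begin{proof}
We use twice that a $[0,1]$-valued random variable of mean at least $2\alpha$ is
at least $\alpha$ with probability at least $\alpha$. Let $p(x,\tau)$ be the
fraction of clear vectors $z$ with $(x,y(x,\tau,z))\in\Lambda$. Its mean is
$\mu(\Lambda)$, so $p(x,\tau)\ge2^{-K-1}$ for at least a $2^{-K-1}$ fraction of
the pairs $(x,\tau)$.

By safety and~\eqref{eq:clear}, only clear vectors lead into $\Lambda$. They form
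a $2^{-M}$ fraction of all sign vectors and have $\sigma=1$. At each of the pairs
just found, therefore,
\[
 \E_z\,\mathbf1_\Lambda\bigl(x,y(x,\tau,z)\bigr)\,\sigma(x,\tau,z)
 =2^{-M}p(x,\tau)\ge4^{-M},
\]
and one of the phases in~\eqref{eq:fourier} has $|\Gamma(x,\tau)|\ge4^{-M}$. A
single phase does so for at least a $2^{-K-1-bQ}\ge2\cdot2^{-2K}$ fraction of all
pairs $(x,\tau)$. Apply the averaging observation to the density of $\calA_x$.
\end{proof}

\paragraph{What remains to be shown.}
At one fixed level vector, a phase of dimension $2qM$ can have $\Gamma=1$: the
row marks its contacts and the column marks its lowered weights. We will show
that such a cost must be paid again each time the levels exceed all their
previous values (Lemma~\ref{lem:dimension}). We first show that a dense set of
level vectors allows this to happen many times (Lemma~\ref{lem:records}).

\section{Record sequences in dense sets of level vectors}\label{sec:records}

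In a sequence $\tau^1,\ldots,\tau^L$ of vectors, $\tau^l$ \emph{sets a record} in
coordinate $r$ if $\tau^l_r>\tau^{l'}_r$ for all $l'<l$. We cannot ask for
records in every coordinate. A single request can fix the sum of the levels, and
no two distinct vectors with the same sum are comparable. Half of the coordinates
will suffice.

\begin{lemma}[Record sequences]\label{lem:records}
Let $h\ge1$ and $\beta\ge2$ be integers, and put $q\coloneqq(8h\beta)^h$ and
$L\coloneqq\beta^h$. Suppose $\calA\subseteq[q]^m$ has density at least
$\alpha>0$ and
\begin{equation}\label{eq:groups}
 m\ge16h^2\beta^2\ln(2^{h+2}\beta/\alpha).
\end{equation}
Then $\calA$ contains a sequence of $L$ vectors, each of which sets a record in
at least $m/2$ coordinates.
\end{lemma}

\begin{proof}
Put $a\coloneqq8h\beta$. We subtract one from all levels and write them with $h$
digits in base $a$.

\emph{Distance from a dense set.} Let $\calB\subseteq\{0,\ldots,a-1\}^m$ have
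density at least $2^{-h}\alpha$. For a uniform vector $v$, let $\Delta(v)$ be its
Hamming distance from $\calB$, and put $\bar\Delta\coloneqq\E\Delta$. By
McDiarmid's inequality~\cite{McDiarmid}, a deviation of at least $u\ge0$ from
$\bar\Delta$ in a specified direction has probability at most $e^{-2u^2/m}$. For
every $\lambda\ge0$ this gives
\[
 \Pr[\Delta=0]\,\Pr[\Delta\ge\lambda]
 \le\exp\bigl(-2[\bar\Delta^2+\max(0,\lambda-\bar\Delta)^2]/m\bigr)
 \le e^{-\lambda^2/m}.
\]
Take $\lambda\coloneqq m/(4h\beta)$. Then~\eqref{eq:groups} yields
$\Pr[\Delta\ge\lambda]\le1/(4\beta)$.

\emph{One digit.} For $0\le j<\beta$, let $v^j$ be obtained from $v$ by adding
$j$ to every coordinate modulo $a$. Each $v^j$ is uniform, so with probability at
least $3/4$ all of them are within distance $\lambda$ of $\calB$. The number of
coordinates that wrap around in these additions has mean less than
$\beta m/a=m/(8h)$, so it is at most $m/(4h)$ with probability at least $1/2$.
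Fix $v$ with both properties, and replace every $v^j$ by a nearest point of
$\calB$. The resulting $\beta$ points of $\calB$ are strictly increasing in all
but at most $\beta\lambda+m/(4h)=m/(2h)$ coordinates.

\emph{All digits.} We prove by induction on $0\le i\le h$ that every subset of
$\{0,\ldots,a^i-1\}^m$ of density at least $2^{i-h}\alpha$ contains a sequence of
length $\beta^i$ whose members each set a record in all but at most $im/(2h)$
coordinates. For $i=0$, take its only point.

For $i\ge1$, partition the set into fibers according to the vector of leading
digits. Let $\calB$ consist of the leading vectors whose fibers have density at
least $2^{i-1-h}\alpha$. By averaging, $\calB$ itself has at least this density.
Choose $\beta$ points of $\calB$ by the preceding step, apply the induction
hypothesis in their fibers, and concatenate the $\beta$ sequences in order. A
member sets a record in every coordinate in which the leading digits increase
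strictly and in which it sets a record within its own fiber. This excludes at
most $m/(2h)+(i-1)m/(2h)$ coordinates. The case $i=h$ proves the lemma.
\end{proof}

\section{The dimension of a phase along a record sequence}\label{sec:dimension}

Fix level vectors $\tau^1,\ldots,\tau^L$. A bin is a \emph{record bin} of step
$l$ if $\tau^l$ sets a record in the coordinate of its group. Let $\rho_l$ be the
number of these bins. In the next bound, every record bin of every step
contributes a small factor, while the size of $G$ is charged only once.

\begin{lemma}[Correlation along a sequence]\label{lem:dimension}
For every phase of dimension $R$, every real $t\ge2$ and a uniform layout $x$,
\[
 \E_x\prod_{l=1}^L|\Gamma(x,\tau^l)|^2
 \le2^{bR/t}\,(t/q)^{(\rho_1+\cdots+\rho_L)/2}.
\]
\end{lemma}

We use Bonami's inequality~\cite{Bonami}, \cite[Theorem~9.21]{ODonnell}: a
multilinear polynomial $H$ of degree at most $\rho$ in independent uniform signs
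satisfies $\|H\|_t\le(t-1)^{\rho/2}\|H\|_2$ for $t\ge2$. It extends from real to
complex coefficients because
$\|H\|_t^2\le\|\operatorname{Re}H\|_t^2+\|\operatorname{Im}H\|_t^2$.
Hypercontractivity is a known tool for parities of randomly indexed
bits~\cite{BRW}; here we iterate it in a norm that is invariant under
translations of $G$.

\begin{proof}
\emph{Expanding the product.} Let $f,g$ be the maps of the phase. Take
independent uniform sign vectors $z^l,\tilde z^l$ for $l\in[L]$, independent of
$x$, and put
\[
 \xi_l\coloneqq g\bigl(y(x,\tau^l,z^l)\bigr)-g\bigl(y(x,\tau^l,\tilde z^l)\bigr),
 \qquad
 \sigma_l\coloneqq\sigma(x,\tau^l,z^l)\,\sigma(x,\tau^l,\tilde z^l).
\]
The quantity to be bounded is
$\Phi\coloneqq\E\bigl[\psi(\langle f(x),\sum_l\xi_l\rangle)\prod_l\sigma_l\bigr]$.

\emph{Exposing the layout.} Put $\theta^0_c\coloneqq0$ and
$\theta^l_c\coloneqq\max(\theta^{l-1}_c,\tau^l_c)$. Let $F_l$ list, for every bin
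$c$, which candidates have the weights $1,\ldots,\theta^l_c$. Let $F_l^-$ be the
same list for the weights up to $\max(\theta^{l-1}_c,\tau^l_c-1)$. Thus $F_l^-$
determines $F_{l-1}$. It also determines the set $\{k:x_k<\tau^l_k\}$ and the
contacts at level $\tau^l$ of all bins other than the record bins. In particular,
by~\eqref{eq:column}, $\xi_l$ is a function of $F_l^-,z^l,\tilde z^l$.

The list $F_l$ consists of $F_l^-$ and the tuple $\kappa=(k_c)$ of contacts of
the record bins. Given $F_l^-$, these contacts are independent, and $k_c$ is
uniform among the $2q-\tau^l_c+1\ge q$ unexposed candidates of its bin. Every
value of $\kappa$ therefore has conditional probability at most $q^{-\rho_l}$.

\emph{A potential.} For $0\le l\le L$ and $\xi\in G$, define
\[
 V_l(F,\xi)\coloneqq\E\Bigl[\psi\Bigl(\Bigl\langle f(x),\xi+\sum_{l'>l}\xi_{l'}
 \Bigr\rangle\Bigr)\prod_{l'>l}\sigma_{l'}\Bigm|F_l=F\Bigr],
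 \qquad
 N_l\coloneqq\sum_{\xi\in G}\E|V_l(F_l,\xi)|^t.
\]
The list $F_0$ is empty and $V_0(F_0,0)=\Phi$, so $\Phi^t\le N_0$. Also
$N_L\le|G|=2^{bR}$. It suffices to prove
\begin{equation}\label{eq:step}
 N_{l-1}\le(t/q)^{t\rho_l/2}N_l\qquad(1\le l\le L).
\end{equation}

\emph{Removing one translation.} Both $\sigma_l$ and $\xi_l$ are functions of
$F_l,z^l,\tilde z^l$, and these two sign vectors are independent of $x$ and of
the later sign vectors. Hence
\[
 V_{l-1}(F_{l-1},\xi)=\E\bigl[\sigma_lV_l(F_l,\xi+\xi_l)\bigm|F_{l-1}\bigr].
\]
For a sign vector $\zeta$, put
\[
 H(F^-,\zeta,\xi)\coloneqq
 \E_\kappa\Bigl[V_l\bigl((F^-,\kappa),\xi\bigr)
 \prod_{c\text{ a record bin}}\zeta_{k_c}\Bigr],
\]
where $\kappa$ has its conditional distribution given $F_l^-=F^-$. Now let
$\zeta$ be the entrywise product of $z^l$ and $\tilde z^l$; it is uniform and
independent of $F_l^-$. Conditional on $F_l^-,z^l,\tilde z^l$, the translation
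$\xi_l$ and the signs contributed by the other bins are fixed. The conditional
mean of $\sigma_lV_l(F_l,\xi+\xi_l)$ is then $\pm H(F_l^-,\zeta,\xi+\xi_l)$. By
Jensen's inequality,
\begin{equation}\label{eq:shift}
 N_{l-1}\le\E\sum_{\xi\in G}|H(F_l^-,\zeta,\xi+\xi_l)|^t
 =\sum_{\xi\in G}\E|H(F_l^-,\zeta,\xi)|^t.
\end{equation}
The equality holds because translation by $\xi_l$ permutes $G$ in every outcome.
It removes the arbitrary column encoding from step $l$.

\emph{Averaging over the signs.} Fix $F^-$ and $\xi$. As a function of $\zeta$,
$H$ is a multilinear polynomial of degree at most $\rho_l$. Distinct tuples
$\kappa$ give distinct monomials, so
\[
 \E_\zeta|H|^2\le q^{-\rho_l}\,\E_\kappa|V_l((F^-,\kappa),\xi)|^2.
\]
Bonami's inequality, followed by Jensen's inequality, gives
\[
 \E_\zeta|H|^t\le(t/q)^{t\rho_l/2}\,\E_\kappa|V_l((F^-,\kappa),\xi)|^t.
\]
Substitution into~\eqref{eq:shift} proves~\eqref{eq:step}.
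\end{proof}

\section{Parameters and the certificate bound}\label{sec:parameters}

The parameters must meet two requirements. There must be many more groups than
bits in a certificate, so that Lemma~\ref{lem:records} applies. Each group must
also have at least $\log_2q$ bins, so that fixing a level vector is cheap
compared with the factor gained in one step of Lemma~\ref{lem:dimension}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Choice of parameters.} A certificate of total dimension at most $R$ has at
most $R$ jobs, so we may assume $Q\le R$. Then $K\coloneqq3bQ$ is at most
$3d^{1-\varepsilon/2}$. Put $h\coloneqq\lceil4/\varepsilon\rceil$, let $\beta$ be
the largest integer with $2(8h)^hK\beta^{h+4}\le d$, and set
\[
 q\coloneqq(8h\beta)^h,\qquad L\coloneqq\beta^h,\qquad m\coloneqq K\beta^3,
 \qquad w\coloneqq\beta,\qquad t\coloneqq2^{-28}q.
\]
Thus $M=K\beta^4$ and $2qM\le d$. Since $d/K\ge d^{\varepsilon/2}/3$, the integer
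$\beta$ tends to infinity with $d$, uniformly in $b,Q,R$. For large $d$ we have
\[
 t\ge2,\qquad M\ge2K,\qquad q\le2^\beta,\qquad\beta\ge16h^2\ln(2^{h+4}\beta).
\]
The last inequality implies~\eqref{eq:groups} for $\alpha=2^{-2K}$, because
$\ln(2^{h+2+2K}\beta)\le K\ln(2^{h+4}\beta)$.

By maximality, $K\beta^{h+4}\ge c_hd$ for a constant $c_h>0$. Also
$\beta^4\le d^{4/(h+4)}$. Consequently
\[
 K\cdot qML\ge\frac{(K\beta^{h+4})^2}{\beta^4}\ge c_h^2d^{2-4/(h+4)},
 \qquad K\cdot bR\le3d^{2-\varepsilon}.
\]
As $4/(h+4)<\varepsilon$, all sufficiently large $d$ satisfy
\begin{equation}\label{eq:budget}
 bR<tML.
\end{equation}

\emph{Every safe class is small.} Suppose that a safe $(Q,R)$-class has
$\mu$-measure at least $2^{-K}$, and take the phase of Lemma~\ref{lem:phase}. For
at least a $2^{-2K}$ fraction of the layouts $x$, Lemma~\ref{lem:records} finds
in $\calA_x$ a sequence of length $L$ with $\rho_l\ge M/2$ at every step. There
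are at most $q^{mL}\le2^{ML}$ sequences of level vectors of this length. One
sequence with these records therefore lies in $\calA_x$ for at least a
$2^{-2K-ML}\ge4^{-ML}$ fraction of all layouts. For that sequence,
Lemma~\ref{lem:dimension} gives
\[
 2^{-6ML}=4^{-ML}\cdot16^{-ML}
 \le\E_x\prod_{l=1}^L|\Gamma(x,\tau^l)|^2
 \le2^{bR/t}\,(2^{-28})^{ML/4}=2^{bR/t-7ML}.
\]
This contradicts~\eqref{eq:budget}. Thus every safe $(Q,R)$-class has measure
less than $2^{-K}$.

\emph{Counting certificates.} A certificate is nonempty. Together with its
values, it can be written as a list of $Q$ pairs of a job and a residue, with
repetitions. A $b$-bit library thus supplies at most $2^{2bQ}$ safe
$(Q,R)$-classes. A pair drawn from $\mu$ has a certificate within the stated
bounds with probability at most $2^{2bQ-K}\le1/2$.

\emph{Forming the matrices.} Choose a uniform level vector $\tau$. In each bin
$c$, choose uniformly the candidates that receive the weights $1,\ldots,\tau_c$.
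Conditional on these data, a row and a column under $\mu$ are independent: the
row is a uniform completion of the layout, and the column depends only on
independent signs of the unexposed candidates. Draw the $n$ rows of $A$ and the
$n$ columns of $B$ independently from these two conditional distributions. The
pair at every output has distribution $\mu$, which does not depend on the
library.
\end{proof}

The size of the library was used only to count classes. The same bound therefore
holds, with no restriction on the number of jobs, for an exact decision tree that
chooses each request at an output from the earlier answers at that output: such
a tree has at most $2^{bQ}$ leaves of depth at most $Q$.

\begin{proof}[Proof of Corollary~\ref{cor:volume}]
Fix $\varepsilon$ and apply Theorem~\ref{thm:main} with $d=n$. Call an output
\emph{hard} if it has no certificate within the bounds $Q,R$ chosen below. For
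every library, the expected number of hard outputs is at least $n^2/2$. Averaging
over the library and then fixing the input preserves this bound.

For~(a), take $Q\coloneqq\lfloor n^{1-\varepsilon/2}/(b\sqrt D)\rfloor$ and
$R\coloneqq QD$. If $Q\ge1$, every hard output needs at least $Q+1$ requests. If
$Q=0$, every output needs at least one. In both cases the expected total is at
least $n^{3-\varepsilon/2}/(2b\sqrt D)$.

For~(b), take $Q\coloneqq\lfloor n^{(1-\varepsilon)/2}/b\rfloor$ and
$R\coloneqq nQ$. If the jobs used in an execution have total dimension greater
than $R$, their operands cost more than $n^2Q$. Otherwise every hard output makes
more than $Q$ requests. The cost is always at least $Q$ times the number of hard
outputs, so its expectation is at least $n^2Q/2$. Both claims follow because
$\varepsilon$ is arbitrary.
\end{proof}

\section{Jobs formed from the ranks of sorted keys}\label{sec:ranks}

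We now allow the preprocessing of~\cite[Section~7.1]{EZ}. For each ordered pair
$(k,p)$ of candidates, sort the $n$ row keys $A_{ik}-A_{ip}$ together with the
$n$ column keys $B_{pj}-B_{kj}$. Among equal keys, rows come first if $k<p$ and
columns come first otherwise; indices settle the remaining ties. The
\emph{profile} of a row consists of its index, its weights and its ranks in all
these lists. The profile of a column is defined likewise.

A \emph{rank job} is a job whose maps $f,g$ are arbitrary functions of profiles.
Consider inputs with entries in $\{0,\ldots,2d\}$, which every algorithm for real
weights must handle. A set of rank jobs \emph{certifies} an output if every such
input giving the same values of these jobs at that output has the same minimum
there.

\begin{theorem}\label{thm:ranks}
Let $\varepsilon,d,b,Q,R$ be as in Theorem~\ref{thm:main}, and let $n\ge4d^2$.
For every $b$-bit library of rank jobs, there is an input at which no set of at
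most $Q$ jobs of total dimension at most $R$ certifies the output $(1,1)$.
\end{theorem}

\begin{proof}
Choose a prime $P$ with $d<P\le2d$. For $x\in X_d$, let $A(x)$ have the $P^2$
rows
\[
 \bigl((x_k+u+vk)\bmod P\bigr)_{k\in[d]},\qquad0\le u,v<P,
\]
followed by $n-P^2$ zero rows. List $u=v=0$ first, so that the first row is $x$.
Form $B(y)$ from $y\in X_d$ in the same way, with columns in place of rows.

For $k\ne p$, the pair of weights at $k$ and $p$ runs once through
$\{0,\ldots,P-1\}^2$ as $(u,v)$ varies. In every sorted list, the multiset of row
keys is therefore independent of $x$, and the multiset of column keys is
independent of $y$. This also holds for $k=p$, where all keys vanish. The number
of column keys preceding a row key then depends only on the list and the value of
that row key. Hence the profile of the first row is a function of $x$ alone, and
similarly that of the first column is a function of $y$ alone.

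At the output $(1,1)$ of these inputs, each rank job thus induces an ordinary job
of the same dimension. A certifying set of rank jobs induces a certificate for
$(x,y)$. Choose a pair without such a certificate by Theorem~\ref{thm:main}.
\end{proof}

\paragraph{The recovery phase of Essayag and Zabokritskiy.}
Their algorithm treats blocks of $d=n^{\Theta(1)}$ candidates, with $4d^2\le n$.
On the inputs above, its recovery phase produces certificates from an
$O(\log n)$-bit library of rank jobs, named by a chunk, a pivot, a modulus and a
direction. For each chunk, take the two directional counts at a modulus for which
their sum is the chunk size; these values force the exact number of improving
candidates in the chunk. Add the scores of the pivot and of the recovered
candidates. The recovered candidates account for every count, and the chunks
cover the block, so these values force the minimum. The certificate has
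$(d/\sqrt D)n^{o(1)}$ jobs of dimension at most $D$. By
Theorem~\ref{thm:ranks}, no $n^{o(1)}$-bit library of rank jobs of that dimension
improves this worst-case size by a polynomial factor.

\paragraph{The effect on their exponent.}
At its first parameter choice, the procedure of~\cite{EZ} for computing requested
entries needs $n\ge D^{10.958136}$ and is charged at least $D^{0.422994}$ per
request~\cite[Appendix~A]{EZ}. Keep these two rates, and charge every request at
one common dimension $D$. Any reduction with $n^{3-o(1)}/\sqrt D$ requests then
has exponent at least
\[
 3-\frac{0.5-0.422994}{10.958136}>2.9929727,
\]
within $2\cdot10^{-7}$ of their exponent. This applies to the reductions of
Corollary~\ref{cor:volume}. It also applies to reductions that certify blocks of
$n^{\Omega(1)}\le d\le\sqrt n/2$ candidates by an $n^{o(1)}$-bit library of rank
jobs and are charged their worst-case number of requests at every output. It does
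not limit improvements to the two rates themselves.

\section{Comparison counts with arbitrary operands}\label{sec:counts}

For row keys $u_{ik}$ and column keys $v_{jk}$, with $i,j\in[n]$ and $k\in[s]$,
the \emph{comparison count} at $(i,j)$ is $|\{k:u_{ik}<v_{jk}\}|$. Every such
table occurs as an instance of~\cite[Algorithm~5]{EZ}: give the pivot the least
index and weight zero on both sides, and put $A_{ik}=u_{ik}$ and
$B_{kj}=-v_{jk}$.

In this section there is no library. After seeing all keys, an algorithm chooses
any $J$ products of $n\times D$ and $D\times n$ integer matrices. A \emph{reader}
is a decision tree of depth at most $Q$. Each internal node names one of the $J$
products and branches on its entry at the current output, modulo $2^b$. Each leaf
guesses the parity of the count.

\begin{theorem}\label{thm:counts}
There is an absolute constant $C$ with the following property. Let $Q,b,D,J,s,n$
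be positive integers with
\[
 s\ge CQb\sqrt D,\qquad n\ge C(JDb+s\log_2s)^2.
\]
For every family of at most $2^{\sqrt n}$ readers, there are integer keys for
which every choice of the $J$ products and of a reader from the family gives the
wrong parity at $2n^2/5$ or more outputs.
\end{theorem}

In particular, if $J,Q,b=n^{o(1)}$ and $s\le n^{1/4-\Omega(1)}$, exact counting
requires $D\ge s^2n^{-o(1)}$. The counting algorithm of~\cite{EZ} works in this
range, with a fixed reader and $D=s^2n^{o(1)}$. We first bound the correlation of
a phase with the count on a complete space of keys, and then pass to a sample of
$n$ rows and columns.

\subsection{Correlation with the parity of agreements}

\begin{lemma}[After Alman~\cite{Alman} and Zhou and Li~\cite{ZL}]
\label{lem:parity}
Let $t$ be a positive multiple of $512$ and put $U\coloneqq256t$. Let $x,y$ be
independent and uniform in $[U]^r$, and let
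$\eta(x,y)\coloneqq(-1)^{|\{k:x_k=y_k\}|}$. Every phase $\chi$ of dimension $R$
on $[U]^r\times[U]^r$ satisfies
\[
 |\E\,\chi(x,y)\eta(x,y)|^{t^2}\le2^{bR}e^{-tr/512}.
\]
\end{lemma}

\begin{proof}
Write $\delta\coloneqq|\E\,\chi\eta|$. For independent uniform columns
$\mathbf y=(y^1,\ldots,y^t)$, put
\[
 \xi(\mathbf y)\coloneqq\sum_j(-1)^jg(y^j),\qquad
 W(\xi,\mathbf y)\coloneqq\E_x\,\psi(\langle f(x),\xi\rangle)\prod_j\eta(x,y^j).
\]
Since $t$ is even,
$\delta^t\le\E_x|\E_y\chi\eta|^t=\E_{\mathbf y}W(\xi(\mathbf y),\mathbf y)$.
A second application of Jensen's inequality gives
$\delta^{t^2}\le\sum_{\xi\in G}\E_{\mathbf y}|W(\xi,\mathbf y)|^t$.

Expand $|W|^t$ using independent rows $x^1,\ldots,x^t$, and average over
$\mathbf y$. If $O_k$ symbols occur an odd number of times among
$x^1_k,\ldots,x^t_k$, then
$\E_y\prod_i\eta(x^i,y)=\prod_k(1-2O_k/U)$, and each factor lies in $[0,1]$. The
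values of $\psi$ have modulus one, so
\[
 \E_{\mathbf y}|W(\xi,\mathbf y)|^t\le\bigl(\E(1-2O_1/U)^t\bigr)^r.
\]
The probability that at least $t/4$ of the $t$ symbols repeat an earlier symbol
is at most $2^t(t/U)^{t/4}=2^{-t}$. Otherwise at least $t/2$ symbols occur
exactly once, and $(1-2O_1/U)^t\le e^{-t/256}$. Finally,
$2^{-t}+e^{-t/256}\le e^{-t/512}$ for $t\ge512$.
\end{proof}

\subsection{Sampling the rows and columns}

Let $Y,\Sigma$ be finite sets and let $\Pi:(Y\times\Sigma)^2\to\{0,1\}$. For
distributions $\nu_1,\nu_2$ on $Y$, put
\[
 \val(\nu_1,\nu_2)\coloneqq\max_{f,g:Y\to\Sigma}\
 \E_{x\sim\nu_1,\,y\sim\nu_2}\,\Pi(x,f(x),y,g(y)).
\]
The next lemma is a form of the known subsampling principle for dense constraint
problems and free games~\cite{AFKK,AIM}. We include a proof because we need its
failure probability.

\begin{lemma}[Subsampling]\label{lem:sample}
Suppose $|Y||\Sigma|\le e^\ell$, where $\ell\ge1$, and let $\gamma>0$. Let
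$\hat\nu_1,\hat\nu_2$ be the empirical distributions of independent samples of
size $n$ from $\nu_1,\nu_2$. Then
$\val(\hat\nu_1,\hat\nu_2)\le\val(\nu_1,\nu_2)+6\gamma$, except with probability
at most $2\exp(\ell\lceil\ell/\gamma^2\rceil-2\gamma^2n)$.
\end{lemma}

\begin{proof}
For $f:Y\to\Sigma$, put
$T_f(y)\coloneqq\max_{a\in\Sigma}\E_{x\sim\nu_1}\Pi(x,f(x),y,a)$. Then
$\val(\nu_1,\nu)=\max_f\E_\nu T_f$ for every $\nu$. Sample
$n_0\coloneqq\lceil\ell/\gamma^2\rceil$ pairs $(x,f(x))$ with $x\sim\nu_1$. By
Hoeffding's inequality, their average approximates the expectation within
$\gamma$ for all $(y,a)$, except with probability
$2e^{\ell-2\gamma^2n_0}<1$. Thus each $T_f$ is uniformly within $\gamma$ of a
function defined by a list of $n_0$ elements of $Y\times\Sigma$.

There are at most $e^{\ell n_0}$ such functions, all with values in $[0,1]$.
Except with probability $e^{\ell n_0-2\gamma^2n}$, none has a mean under
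$\hat\nu_2$ exceeding its mean under $\nu_2$ by more than $\gamma$. In that case
$\val(\nu_1,\hat\nu_2)\le\val(\nu_1,\nu_2)+3\gamma$. Now fix $\hat\nu_2$ and
repeat the argument with the two sides exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counts}]
\emph{The keys.} Take $C\ge2^{24}$, and put $r\coloneqq\lfloor s/2\rfloor$,
$t\coloneqq512\lceil\sqrt D\rceil$, $U\coloneqq256t$ and $Y\coloneqq[U]^r$. Then
$r\ge s/3$ and $U\le2^{18}\sqrt D\le s$. A row or column $x\in Y$ receives the
keys $(x,-x)$, followed by one zero if $s$ is odd. The comparison count of $x$
and $y$ is their Hamming distance, so guessing its parity is equivalent to
guessing $\eta(x,y)$.

\emph{The complete space.} Let $\Sigma\coloneqq(\Z/2^b\Z)^{JD}$; a label lists
the $J$ encodings of a row or column. For a fixed reader, let $\Pi$ indicate that
its guess from the two labels is correct. Under any labeling of $Y$ on the two
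sides, the reader has at most $2^{bQ}$ leaves, and~\eqref{eq:fourier} expands
each leaf into phases of dimension $R=QD$. We have
$bR\le s\sqrt D/C\le tr/1024$. By Lemma~\ref{lem:parity}, each of these phases
has correlation with $\eta$ at most
\[
 e^{-r/(1024t)}\le\exp\bigl(-CQb/(3\cdot2^{20})\bigr)\le2^{-bQ}/10.
\]
Summing over the leaves, the guess has correlation at most $1/10$ with $\eta$.
Hence $\val\le0.55$ for the uniform distributions.

\emph{The finite input.} Sample $n$ rows and $n$ columns uniformly from $Y$.
Apply Lemma~\ref{lem:sample} with $\gamma\coloneqq1/120$ and
$\ell\coloneqq JDb+s\log_2s$. For a sufficiently large $C$, its failure
probability is less than $2^{-\sqrt n}$. Some sample therefore has
$\val\le3/5$ for every reader in the family. Any $J$ products assign labels to
the sampled rows and columns. They may give different labels to equal rows or
columns, but this does not help: replace the row labels by best responses, and
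then do the same for the columns. So at most $3n^2/5$ guesses are correct.
\end{proof}

\section{Conclusion}

For a fixed library with subpolynomial word length, certifying a minimum over $d$
candidates requires size and total dimension with product $d^{2-o(1)}$, and
hashing attains this bound. Certifying reductions to products of inner dimension
$D$ therefore make $n^{3-o(1)}/\sqrt D$ requests, however fast the requested
entries are computed. In the algorithm of Essayag and Zabokritskiy, the
worst-case certificate size and the inner dimension of the counting routine are
both optimal up to $n^{o(1)}$, in the senses of Theorems~\ref{thm:ranks}
and~\ref{thm:counts}.

Our results leave three ways around the square root. We do not bound reductions
that may return a wrong minimum with small probability. For rank jobs, we bound
the worst output and not the total number of requests. Finally,
Theorem~\ref{thm:counts} concerns general comparison counts, so it does not
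exclude input-dependent operands that exploit the promise that a pivot has few
improving candidates.

\appendix
\section{Matching certificates}\label{app:upper}

The following construction is the prefix encoding of~\cite[Section~7]{EZ}, which
is credited there to a public working note, applied to integer keys in place of
ranks.

\begin{lemma}
For $d\ge2$ and $1\le s\le d$, there is an $O(\log d)$-bit library of jobs of
dimension $O(s^2\log^3d)$ in which every pair in $X_d\times X_d$ has a
certificate of size at most $\lceil d/s\rceil+1$.
\end{lemma}

\begin{proof}
Partition the candidates into $\lceil d/s\rceil$ chunks of size at most $s$. For
a pivot $p$, write $u_k\coloneqq x_k-x_p+d$ and $v_k\coloneqq y_p-y_k+d$ with
$\lambda\coloneqq\lceil\log_2(2d+1)\rceil$ bits. Candidate $k$ has a smaller
score than $p$ exactly when, at some bit position, $u_k$ has a zero, $v_k$ has a
one, and the more significant prefixes agree. For a chunk and a modulus $m'$,
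count the pairs of a candidate and a bit position with these two bits and with
prefixes congruent modulo $m'$. This is a job of dimension at most $s\lambda m'$,
and the value zero excludes every improving candidate in the chunk.

If $p$ is a minimizer, the at most $s\lambda$ relevant prefix differences are
nonzero, and their product has magnitude at most $2^{s\lambda^2}$. By Chebyshev's
estimate, some prime $m'=O(s\lambda^2)$ does not divide this product, and its job
has value zero. Take one such job for each chunk, and add the job $x_p+y_p$. The
jobs for all pivots, chunks and moduli in this range are polynomially many, and
their values are polynomially bounded.
\end{proof}

If the word length is unrestricted, Yuval's encoding~\cite{Yuval} needs only one
request. The integer $\sum_k(d+1)^{d-x_k}(d+1)^{d-y_k}$ is an inner product of
dimension $d$, and the position of its leading digit in base $d+1$ determines
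$x\star y$. Theorem~\ref{thm:main} must therefore depend on $b$, and it cannot
follow from an argument that uses only the rank of the jobs over the reals.

\end{document}
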